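\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\haf}{haf}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{Learning and certifying pure continuous variable states by homodyne detection with feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Classical shadows built from Gaussian measurements predict local properties of a continuous variable state, but they can need exponentially many copies to tell two orthogonal $m$-mode states apart. We prove that feedback removes this obstruction for all pure states. Our protocols use only Gaussian operations and homodyne detectors, and act on one mode of one copy at a time. They learn any list of $L$ pure states of mean photon number at most $E$ to infidelity $\epsilon$ from $\mathcal O(m^4\epsilon^{-2}\log L)$ copies, and certify any such state from $\mathcal O(m^2\epsilon^{-2})$ copies, up to powers of $\log(mE/\epsilon)$. Consequently, a family of pure states that some joint measurement learns from polynomially many copies is also learned from polynomially many copies by homodyne detection. The main tool is a feedback rule for the local oscillator under which any two given states produce almost the same measurement record. Finally, we show that learning can require exponentially many copies if feedback is dropped either within a copy or between copies.
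\end{abstract}

\section{Introduction}

Gaussian unitaries and homodyne detectors are the most readily available means of reading out a continuous variable (CV) system. It is therefore natural to ask how much of a many-mode, non-Gaussian state they reveal from a moderate number of copies.

Becker, Datta, Lami and Rouz\'e~\cite{BDLR}, and independently Gandhari et al.~\cite{Gandhari}, answered this question for local properties. They adapted the classical shadows of Huang, Kueng and Preskill~\cite{HKP} to randomised Gaussian measurements, and estimated all $r$-mode marginals at a cost logarithmic in the number $m$ of modes and exponential in $r$. For qubits, shadows also come in a global version, which estimates fidelities. It identifies a pure state among $L$ candidates from $\mathcal O(\log L)$ copies, and so learns every pure state that has a short description~\cite{Zhao}. The framework of~\cite{BDLR} allows arbitrary random symplectic transformations, and one may hope that it contains a global version too.

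It does not. We show below that no measurement in that framework distinguishes the states $(\ket0^{\otimes m}\pm\ket1^{\otimes m})/\sqrt2$ efficiently. The outcome reveals which of the two branches was present, and this hides their relative phase.

Our main result is that the remedy needs no non-Gaussian element. It is enough to detect each mode gradually and to adjust the apparatus along the way. With this change, Gaussian optics learns every pure state with a short description, and certifies every pure state of finite energy.

\medskip
\noindent\emph{Related works:} Efficient certification by Gaussian measurements is known for structured targets, such as Gaussian unitaries applied to product states~\cite{Aolita,Chabaud}. Efficient learning is known for Gaussian states and for states prepared with few non-Gaussian gates~\cite{Mele}. A recent verification protocol for arbitrary pure CV states uses photon counting, and its general guarantee is $\mathcal O(2^m/\epsilon)$ copies~\cite{Wang}. The global shadows of~\cite{Conrad} use non-Gaussian lattice states.

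The closest earlier work is that of Gupta, He and O'Donnell~\cite{GHO}. Answering a question of~\cite{HPS}, they certify every pure state of qubits by adaptive single-qubit measurements. Our certification test follows their design. Section~\ref{sec:compare} gives a fuller comparison.

\subsection{Homodyne detection with feedback}

A \emph{tap} of reflectivity $r\in(0,1]$ mixes a mode with the vacuum on a beam splitter, producing a reflected mode and a \emph{remainder}. A \emph{feedback measurement} on one copy is a terminating sequence of the following operations:
\begin{enumerate}
\item[(i)] taps;
\item[(ii)] single-mode Gaussian unitaries;
\item[(iii)] ideal homodyne detections of a quadrature $X_\theta=(e^{-i\theta}a+e^{i\theta}a^\dagger)/\sqrt2$.
\end{enumerate}
Each operation may depend on earlier outcomes and on classical randomness. The modes are treated in the order $1,\dots,m$ and never interact. The measurement is \emph{passive} if (ii) is not used. It is \emph{complete} if it uses no randomness and detects all the light. We write $P_\rho$ for the law of the full record, random choices included, on the state $\rho$. A \emph{feedback protocol} applies one feedback measurement to each copy, chosen in view of the earlier records.

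Measurements of this kind go back to Wiseman~\cite{Wiseman} and have been realised experimentally~\cite{Armen,Martin}. Their use to us is that they can erase any given distinction between two states.

\begin{prop}[Homodyne eraser]\label{prop:eraser}
For any two $m$-mode states $\rho,\rho'$ and any $\eta>0$, there is a complete passive feedback measurement with $\|P_\rho-P_{\rho'}\|_1<\eta$.
\end{prop}

When the record does not distinguish two branches of a superposition, their relative phase becomes observable. Our protocols compare randomly chosen pairs of branches in this way.

\subsection{Energy constraints}

By the \emph{energy} of a state we mean its total mean photon number $\Tr[\rho\hat N]$. No higher moment is assumed. A direct Fock truncation would cost a power of the energy. We instead cut each mode into logarithmically many slices, each of which contains few photons with high probability, and apply the homodyne shadows of~\cite{BDLR} to one slice only.

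Throughout, $E\ge1$ and $\epsilon,\delta\in(0,1)$, and
\[
\Lambda:=\log(2mE/\epsilon).
\]
Logarithms are natural. The constant $c>0$ and all implied constants are universal.

\section{Main results}

\subsection{Learning}

\begin{thm}[Learning by homodyne feedback]\label{thm:learn}
Let $\cC$ be a list of $L$ pure $m$-mode states of energy at most $E$, and put $\gamma:=c\,\epsilon^4m^{-8}\Lambda^{-16}$. There is a feedback protocol that uses
\[
N=\mathcal O\Big(\frac{m^4\Lambda^8}{\epsilon^2}\log\frac{2L}{\delta}\Big)
\]
copies and has the following property. If the unknown state $\rho$ is within trace distance $\gamma$ of a member of $\cC$, then with probability at least $1-\delta$ the output $\hat\varphi\in\cC$ satisfies $\langle\hat\varphi|\rho|\hat\varphi\rangle\ge1-\epsilon$.
\end{thm}

The tolerance $\gamma$ lets us treat infinite families through nets, and compare with the best measurement allowed by quantum mechanics.

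\begin{cor}[No superpolynomial non-Gaussian advantage for pure states]\label{cor:univ}
Let $\cC$ be any set of pure $m$-mode states of energy at most $E$. Suppose that some joint measurement on $N_*\ge1$ copies estimates each member to trace distance $\gamma/3$ with probability at least $2/3$. Then a feedback protocol learns each member to infidelity $\epsilon$, with probability at least $1-\delta$, from
\[
\mathcal O\big(m^5\Lambda^9\epsilon^{-2}N_*\log(2/\delta)\big)
\]
copies.
\end{cor}

In particular, learnability from $\mathrm{poly}(m,1/\epsilon)$ copies is the same notion in the two models, even for exponentially large energies.

\subsection{Certification}

\begin{thm}[Certification by homodyne feedback]\label{thm:cert}
For every pure $m$-mode state $\psi$ of energy at most $E$ there is a single feedback measurement which, repeated on
\[
N=\mathcal O\Big(\frac{m^2\Lambda^6}{\epsilon^2}\log\frac2\delta\Big)
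\]
copies of an arbitrary state $\rho$, distinguishes with probability at least $1-\delta$ between
\[
\langle\psi|\rho|\psi\rangle\ge1-\frac{c\,\epsilon}{m\Lambda}
\quad\text{and}\quad
\langle\psi|\rho|\psi\rangle\le1-\epsilon .
\]
\end{thm}

Here $\rho$ may be mixed and may have infinite energy.

\subsection{Necessity of feedback}

\begin{prop}\label{prop:lower}
The following bounds hold for success probability $2/3$.
\begin{enumerate}
\item[(a)] Suppose that each copy undergoes an $m$-mode Gaussian unitary followed by a homodyne or general-dyne measurement, both chosen from the outcomes on earlier copies. Then distinguishing $(\ket0^{\otimes m}\pm\ket1^{\otimes m})/\sqrt2$ takes at least $1.06^m/3$ copies.
\item[(b)] Let $m\ge8$, and fix $N$ feedback measurements in advance. There is $\alpha\in\mathbb C^m$ with $m/2\le|\alpha|^2\le3m/2$ for which they distinguish the cat states $(\ket\alpha\pm i\ket{-\alpha})/\sqrt2$ only if $N\ge3^{m/2}/6$.
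\end{enumerate}
\end{prop}

Part (a) covers all the schemes of~\cite{BDLR}. Part (b) shows that the learner must also adapt between copies, since Theorem~\ref{thm:learn} learns the whole family of these cat states from polynomially many copies.

Our theorems bound the number of copies. We do not bound the classical computation or the total number of detections per copy, and we do not expect the exponents to be optimal.

\section{Notation and basic notions}

\subsection{States and distances}

A unit vector and its projector are denoted by the same letter. We write $F_\psi(\rho):=\langle\psi|\rho|\psi\rangle$, and $\tau_\nu$ is the thermal state with mean photon number $\nu$. For an operator $0\le A\le I$ and a projector $\Pi$,
\begin{equation}\label{eq:pinch}
A\le2\,\Pi A\Pi+2(I-\Pi).
\end{equation}
The affinity $\mathcal A(P,Q):=\int\sqrt{pq}$ of two probability laws satisfies
\begin{equation}\label{eq:aff}
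2(1-\mathcal A)\le\|P-Q\|_1\le2\sqrt{1-\mathcal A^2}.
\end{equation}
We also use the \emph{chain rule} for sequential experiments. If at step $k$ the two conditional laws are within $\eta_k$ in $L^1$, at every history where both densities are positive, then the full records are within $\sum_k\eta_k$.

\subsection{Homodyne detection}

A complete feedback measurement is described by an isometry $V$ into $L^2(Y)$, where $Y$ is the set of records, and $P_\varphi$ has density $|V\varphi|^2$. If only some of the modes are measured, $V\varphi$ takes values in the Hilbert space of the others. We call these values \emph{conditional vectors}.

We often choose a measurement as a function of some conditional states. The requirement is always a strict inequality that is continuous in those states. By separability, the choice can be made from a countable family, and hence measurably.

For a self-adjoint trace class operator $\Delta$ on one mode, let $p^\Delta_\theta$ be its signed $X_\theta$-density, and set
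\[
\|\Delta\|_{\rm hom}:=\int_0^{2\pi}\frac{d\theta}{2\pi}\,\|p^\Delta_\theta\|_1 .
\]
The next lemma is the one-mode homodyne inversion of~\cite{BDLR}, in the form we need. It is proved in Appendix~\ref{app:inv}.

\begin{lemma}\label{lem:inv}
If $f,f'\in\mathrm{span}\{\ket0,\dots,\ket{\ell-1}\}$, then
\[
|\langle f'|\Delta|f\rangle|\le12(\ell+2)\,\|f\|\,\|f'\|\,\|\Delta\|_{\rm hom}.
\]
\end{lemma}

\section{Feedback measurements of a CV system}

\subsection{Erasing the difference between two states}

Let $\EE_x$ denote the average over a standard normal variable $x$.

\begin{lemma}\label{lem:tap}
Let $\Phi$ be a unit vector of one mode and an arbitrary reference system, with at most $M$ photons in the mode. Tap the mode with reflectivity $r$, put $s^2:=Mr$, and measure $\sqrt2X_\theta$ on the reflected mode. Relative to the standard normal law, the conditional vector for the outcome $x$ is
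\[
\Phi_x=\Phi+xe^{-i\theta}\Phi_1+R(x),
\]
where $\Phi_1$ does not depend on $\theta$, $\|\Phi_1\|\le s$, and $\EE_x\|R\|^2\le\frac32s^4$.
\end{lemma}

\begin{proof}
After the tap, write the state as $\sum_j\ket j\otimes\Phi_j$, where $j$ counts the reflected photons. Each photon is reflected independently with probability $r$. Hence $\|\Phi_1\|^2\le s^2$ and $\sum_{j\ge2}\|\Phi_j\|^2\le s^4/2$. Moreover $\Phi_0=(1-r)^{\hat N/2}\Phi$, so $\|\Phi_0-\Phi\|\le s^2$. Now $\Phi_x=\sum_je^{-ij\theta}h_j(x)\Phi_j$, where $h_0=1,h_1=x,\dots$ are the orthonormal Hermite polynomials. The bound on $R$ follows from their orthogonality.
\end{proof}

A \emph{cascade} on a mode consists of $T:=\lceil r^{-1}\log(1/r)\rceil$ such measured taps, followed by homodyne detection of the remainder. Just before this last detection, the remainder has mean photon number at most $M(1-r)^T\le Mr$, on average over the record.

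\begin{proof}[Proof of Proposition~\ref{prop:eraser}]
By the chain rule it suffices to treat one mode: we then apply the result to each mode in turn, for the two conditional reduced states. By approximation in trace norm, we may assume that both states have at most $M$ photons.

Run a cascade. Before each tap, let $\Phi$ and $\Phi'$ purify the two normalised conditional states. Choose $\theta$ so that
\begin{equation}\label{eq:rule}
\mathrm{Re}\,\big[e^{-i\theta}\big(\ip\Phi{\Phi_1}-\ip{\Phi'}{\Phi_1'}\big)\big]=0 .
\end{equation}
This is always possible, since it is one real condition on a complex number. Physically, we measure the quadrature along which the two conditional mean fields agree.

For every vector $w$ we have
\[
0\le\|\Phi+w\|-1-\mathrm{Re}\ip\Phi w\le\tfrac12\|w\|^2 .
\]
Lemma~\ref{lem:tap} therefore gives
\[
\big|\,\|\Phi_x\|-1-x\,\mathrm{Re}[e^{-i\theta}\ip\Phi{\Phi_1}]\,\big|\le\|R(x)\|+\tfrac12x^2s^2 .
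\]
The right-hand side has root mean square at most $3s^2$. The same holds for $\Phi'$, and the linear terms coincide by~\eqref{eq:rule}. Thus $\EE_x(\|\Phi_x\|-\|\Phi'_x\|)^2\le36s^4$, and the two conditional laws have affinity at least $1-18s^4$.

The records of the $T$ taps consequently have affinity at least $1-18Ts^4$. Under either state, replacing the final remainder by the vacuum changes the joint state of record and remainder by at most $2\sqrt{Mr}$ in trace norm. By~\eqref{eq:aff},
\[
\|P_\rho-P_{\rho'}\|_1\le12Mr\sqrt T+4\sqrt{Mr},
\]
which tends to zero as $r\to0$.
\end{proof}

\subsection{Cutting a mode into slices}

Fix an integer $\ell$ and put $\nu_j:=(3/2)^{\ell-j}$. A \emph{slicing} is a complete feedback measurement that treats each mode in $\ell$ steps. Step $j$ is as follows.
\begin{enumerate}
\item[(1)] Apply a Gaussian unitary $U$ to the remainder.
\item[(2)] Tap it with reflectivity $1/\nu_j$. The reflected mode is called a \emph{slice}.
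\item[(3)] Apply a complete passive feedback measurement to the slice.
\end{enumerate}
The last step takes all the remaining light, because $\nu_\ell=1$. There are $n:=m\ell$ slices in total.

The measurement in (3) may be any function of the earlier outcomes. The unitary in (1) is fixed by the following rule. Imagine that the mode had entered in the state $\tau_{\nu_1}$ and had produced the outcomes actually recorded. Then $U$ is chosen to turn the conditional state of this fictitious input into a thermal state.

Let $t_k(\rho)$ be the probability that the $k$-th slice contains at least $\ell$ photons when it is split off, and let $t(\rho):=\frac1n\sum_kt_k(\rho)$.

\begin{lemma}\label{lem:slice}
The unitaries $U$ exist. For every slicing and every state $\rho$ of energy at most $E$,
\[
t(\rho)\le11E\,(3/4)^\ell .
\]
\end{lemma}

\begin{proof}
Fix a mode and the outcomes on the earlier modes. We show by induction that, after part (1) of step $j$, the fictitious state is $\tau_\nu$ with $\nu\le\nu_j$. For $j=1$ take $U=I$.

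The state $\tau_\nu$ is a mixture of coherent states whose centre $x\in\mathbb R^2$ has law $\mathcal N(0,\nu I)$. Given $x$, the $i$-th detector acting on the slice reads $\sqrt{w_i/\nu_j}\,e_i^\intercal x$ plus independent normal noise of variance $1/2$. Here $e_i$ is a unit vector and $w_i$ is the fraction of the slice sent to that detector. Both are determined by the record, and $\sum_iw_i=1$. The posterior law of $x$ is therefore Gaussian, with covariance $\Sigma$ given by
\[
\Sigma^{-1}=\nu^{-1}I+2\nu_j^{-1}C\ge\nu_j^{-1}(I+2C),
\]
where $C:=\sum_iw_ie_ie_i^\intercal$. Since $C\ge0$ and $\Tr C=1$, we get $\Tr\Sigma\le\frac43\nu_j$.

The conditional state of the remainder is thus Gaussian. After centring, its mean photon number is at most $\frac12\Tr\Sigma\le\nu_{j+1}$. A squeezer brings it to thermal form without increasing this number, which completes the induction.

For the fictitious input, every slice is therefore thermal with mean photon number at most $1$. It contains $\ell$ or more photons with probability at most $2^{-\ell}$. Let $A$ be the effect of this event on the incoming mode, so that $\Tr[\tau_{\nu_1}A]\le2^{-\ell}$. Let $\Pi$ project onto at most $\nu_1$ photons. Then $\Pi\le2e\nu_1\tau_{\nu_1}$, and so
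\[
\|\Pi A\Pi\|_\infty\le\Tr[\Pi A]\le2e\nu_12^{-\ell}.
\]
Apply~\eqref{eq:pinch}, average over the outcomes on the earlier modes, and use Markov's inequality. This gives
\[
t_k(\rho)\le4e\nu_12^{-\ell}+2E/\nu_1\le11E(3/4)^\ell.\qedhere
\]
\end{proof}

\begin{rem}
The matrix $\Sigma$ has condition number at most $3$. Each $U$ therefore needs only a displacement and at most $2.4$~dB of squeezing.
\end{rem}

We now fix the parameters for the rest of the paper:
\begin{equation}\label{eq:param}
\begin{aligned}
&\ell:=\lceil C_0\Lambda\rceil,\qquad K:=24\ell(\ell+2),\\
&\kappa:=\frac{\epsilon}{100n},\qquad\ \ \eta:=\frac{\kappa}{1000n}.
\end{aligned}
\end{equation}
The universal constant $C_0$ is chosen so large that $44E(3/4)^\ell\le\eta^2$. By Lemma~\ref{lem:slice},
\begin{equation}\label{eq:tail}
t(\rho)\le\eta^2\quad\text{if $\rho$ has energy at most $4E$.}
\end{equation}

\section{Certification and learning}

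\subsection{Interfering two branches}\label{sec:test}

Fix a unit vector $\psi$ and a slicing. Write $v$ for the outcomes of the first $k-1$ slices and $g$ for the outcome of the $k$-th. For a vector $\varphi$, let $\varphi_v$ be the conditional vector just after the $k$-th slice is split off. Let $\varphi_{vg}$ be the conditional vector just after it is measured. The latter lives on the unmeasured modes, which we call the \emph{rest}.

Put $p(v):=\|\psi_v\|^2$, $p(vg):=\|\psi_{vg}\|^2$ and $p(g|v):=p(vg)/p(v)$. Let $z(\rho)$ be the probability that the whole slicing, applied to $\rho$, gives a record at which $p$ vanishes. Its effect annihilates $\psi$, so $z(\rho)\le1-F_\psi(\rho)$.

A \emph{setting} is a tuple $(k,v,g,g')$ with $p(vg)p(vg')>0$. The symbol $\EE$ denotes the average over settings in which $k$ is uniform, $v$ has density $p$, and $g,g'$ are independent with density $p(\cdot|v)$.

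For each setting, apply Proposition~\ref{prop:eraser} with accuracy $\eta^2$ to the normalisations of $\psi_{vg}$ and $\psi_{vg'}$. Let $V$ be the resulting isometry on the rest; if the rest is empty, $V$ is the identity on $\mathbb C$. Choose a unimodular function $\lambda$ such that
\[
\omega:=\frac{V\psi_{vg}}{\sqrt{p(vg)}}\quad\text{and}\quad
\omega':=\frac{\lambda V\psi_{vg'}}{\sqrt{p(vg')}}
\]
have the same phase at every point. Then $\ip\omega{\omega'}\ge0$, and $\|\omega-\omega'\|\le\eta$ by~\eqref{eq:aff}. The rotation $Q$ in their plane that takes $\omega'$ to $\omega$ satisfies $\|Q-I\|_\infty\le\eta$. Define the linear maps
\[
u_1(\varphi):=\frac{V\varphi_{vg}}{\sqrt{p(vg)}},\qquad
u_2(\varphi):=\frac{Q\lambda V\varphi_{vg'}}{\sqrt{p(vg')}},
\]
so that $u_1(\psi)=u_2(\psi)=\omega$. Finally, set
\[
\Gamma_{ab}:=\ip{u_a}{u_b},\qquad h:=\|u_1-u_2\|^2 .
\]
These are quadratic in $\varphi$, and we extend them linearly to mixed states.

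A tilde indicates that $\varphi_v$ has first been projected onto fewer than $\ell$ photons in the slice. Since the slice measurement is an isometry, every unit vector satisfies
\begin{equation}\label{eq:basic}
\EE\|u_a\|^2\le1,\quad\EE\|\tilde u_a\|^2\le1,\quad\EE\|u_a-\tilde u_a\|^2\le t(\varphi).
\end{equation}

The next lemma is our version of the telescoping argument of~\cite{GHO}.

\begin{lemma}\label{lem:mart}
For every unit vector $\varphi$,
\[
\EE\,|\ip\omega{u_1-u_2}|^2=\frac2n\big(1-F_\psi(\varphi)-z(\varphi)\big).
\]
\end{lemma}

\begin{proof}
Let $R_0:=\ip\psi\varphi$ and $R_k(vg):=\ip{\psi_{vg}}{\varphi_{vg}}/p(vg)$. Every step of the slicing is an isometry, so $(R_k)$ is a martingale under $p$. At the last step the conditional vectors are scalars, which gives $\EE_p|R_n|^2=1-z(\varphi)$.

Moreover, $\ip\omega{u_1}=R_k(vg)$ and $\ip\omega{u_2}=R_k(vg')$. Given $v$, these are independent and have mean $R_{k-1}$. The left-hand side therefore equals $\frac2n\sum_k\EE_p|R_k-R_{k-1}|^2$. The claim follows from the orthogonality of martingale increments.
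\end{proof}

We next build a measurement that has access to the matrix $\tilde\Gamma$. Let $V_v$ be the isometry that measures the slice after the history $v$, and put
\[
f_g:=\sum_{j<\ell}\overline{(V_v\ket j)(g)}\,\ket j,\quad
q_v(g):=\frac{p(g|v)}2+\frac{\|f_g\|^2}{2\ell}.
\]
Projecting the slice and then observing $g$ amounts to applying $\langle f_g|$. Also $\int\|f_g\|^2dg=\ell$, so $q_v$ is a probability density. If $p(v)=0$ we take $q_v:=\|f_g\|^2/\ell$.

The \emph{interference test} runs the whole slicing with probability $1/2$. Otherwise it proceeds as follows.
\begin{enumerate}
\item[(1)] Choose $k$ uniformly, and measure the first $k-1$ slices to obtain $v$.
\item[(2)] Split off the $k$-th slice and homodyne it at a uniformly random angle.
\item[(3)] Draw $g$ and $g'$ independently from $q_v$.
\item[(4)] If $(k,v,g,g')$ is a setting, measure the rest with $V$ and call the outcome $y$. Otherwise let $y$ be trivial.
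\end{enumerate}
This is a feedback measurement. The operator $Q$ appears only in the analysis.

\begin{lemma}\label{lem:read}
Let $\rho,\rho'$ be any states, and let $D:=\|P_\rho-P_{\rho'}\|_1$ for the interference test. Then
\begin{gather*}
\EE\,|\tilde\Gamma_{ab}(\rho)-\tilde\Gamma_{ab}(\rho')|\le KD+2\eta,\\
|t(\rho)-t(\rho')|\le KD,\qquad|z(\rho)-z(\rho')|\le D .
\end{gather*}
\end{lemma}

\begin{proof}
The bound on $z$ comes from the first branch of the test. For the second branch, let $\Delta_v$ be the difference of the unnormalised states of the slice given $v$. Let $\Delta_{vy}$ be the difference given also $y$; it depends on $g$ and $g'$. Operations (2) and (4) act on different modes, so
\begin{align}
2D&\ge\frac1n\sum_k\int q_v(g)q_v(g')\|\Delta_{vy}\|_{\rm hom}\,dy\,dg\,dg'dv\label{eq:D1}\\
&\ge\frac1n\sum_k\int\|\Delta_v\|_{\rm hom}\,dv.\label{eq:D2}
\end{align}

The difference $t(\rho')-t(\rho)$ is the average over $k$ of $\int\sum_{j<\ell}\langle j|\Delta_v|j\rangle\,dv$. For $a=b$, the quantity to be bounded is at most the average over $k$ of $\int|\langle f_g|\Delta_v|f_g\rangle|\,dg\,dv$. By Lemma~\ref{lem:inv} and~\eqref{eq:D2}, both are at most $12(\ell+2)\cdot\ell\cdot2D=KD$.

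Now let $a\ne b$. By~\eqref{eq:basic}, deleting $Q$ changes $\tilde\Gamma_{12}$ by at most $\eta$ on average, for each of the two states. Without $Q$, the difference of the two values is
\[
\frac1{\sqrt{p(vg)p(vg')}}\int\lambda(y)\langle f_{g'}|\Delta_{vy}|f_g\rangle\,dy .
\]
Multiplying by the density of the setting replaces the prefactor by $\frac1n\sqrt{p(g|v)p(g'|v)}$. Since $\sqrt{p(g|v)}\,\|f_g\|\le\sqrt\ell\,q_v(g)$, Lemma~\ref{lem:inv} and~\eqref{eq:D1} again give the bound $KD$.
\end{proof}

\subsection{Certification}

\begin{prop}\label{prop:cert}
Let $\psi$ have energy at most $4E$, and choose any slicing. If $F_\psi(\rho')\ge1-\kappa$ and $F_\psi(\rho)\le1-\epsilon$, then the interference test satisfies
\[
\|P_\rho-P_{\rho'}\|_1\ge\frac{\epsilon}{20nK}.
\]
\end{prop}

\begin{proof}
Call the left-hand side $D$. The function $h$ depends only on the component of its argument orthogonal to $\psi$. Hence~\eqref{eq:basic} gives $\EE h(\rho')\le4\kappa$. It also gives, for every state,
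\begin{equation}\label{eq:hh}
\EE h\le3\,\EE\tilde h+6t,\qquad\EE\tilde h\le3\,\EE h+6t .
\end{equation}
By~\eqref{eq:pinch} and~\eqref{eq:tail}, $t(\rho')\le2\eta^2+2\kappa$. Therefore
\begin{align*}
\EE h(\rho)&\overset{\rm(i)}\le3\,\EE\tilde h(\rho')+6t(\rho')+18KD+24\eta\\
&\overset{\rm(ii)}\le36\kappa+24t(\rho')+18KD+24\eta\\
&\le84\kappa+72\eta+18KD .
\end{align*}
In (i) we used the first inequality in~\eqref{eq:hh} and Lemma~\ref{lem:read}, noting that $\tilde h$ is a signed sum of the four entries of $\tilde\Gamma$. In (ii) we used the second inequality in~\eqref{eq:hh}.

Since $|\ip\omega{u_1-u_2}|^2\le h$, Lemma~\ref{lem:mart} gives $\epsilon\le\frac n2\EE h(\rho)+z(\rho)$. Moreover, $z(\rho)\le z(\rho')+D\le\kappa+D$. Altogether,
\[
\epsilon\le43n\kappa+36n\eta+10nKD\le\epsilon/2+10nKD.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
As $\rho$ and $\rho'$ range over the states in Proposition~\ref{prop:cert}, the differences $P_\rho-P_{\rho'}$ form a convex subset of $L^1$. This set avoids the open ball of radius $\epsilon/(20nK)$. By the Hahn--Banach theorem, there is a function $f$ of the record with $|f|\le1$ and
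\[
\int f\,dP_\rho-\int f\,dP_{\rho'}\ge\frac{\epsilon}{20nK}
\]
for all such pairs. We compare the empirical mean of $f$ with a threshold in the middle of this gap. By Hoeffding's inequality, $\mathcal O(n^2K^2\epsilon^{-2}\log(2/\delta))$ copies suffice.
\end{proof}

\subsection{Extracting information from an ensemble}

Certification separates one known state from the others. To learn, we must separate typical members of an ensemble from each other, although they may all be equally far from any reference that we pick.

Consider a finite ensemble $(\pi_i,\varphi_i)$ of pure states with mean $\bar\rho$. Its \emph{energy} is that of $\bar\rho$, and its \emph{impurity} is $\mu:=1-\|\bar\rho\|_\infty$. We quantify what a measurement reveals by
\[
J:=\sum_i\pi_i\|P_{\varphi_i}-P_{\bar\rho}\|_1 .
\]

We begin with ensembles of small impurity. By Lemma~\ref{lem:mart}, each slice accounts for a share $\mu/n$ of the impurity on average. We show that this share would be only $\mathcal O(\mu^2)$ if all members had the same matrix $\Gamma$.

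\begin{lemma}\label{lem:local}
If an ensemble on at most $m$ modes has energy at most $4E$ and impurity $\mu\in[\kappa/2,\kappa]$, then some feedback measurement has $J>\kappa/(150nK)$.
\end{lemma}

\begin{proof}
Append vacuum modes so that there are exactly $m$. Let $\psi$ be the top eigenvector of $\bar\rho$, and write
\[
\bar\rho=(1-\mu)\psi+\mu\sigma,\qquad\varphi_i=c_i\psi+\xi_i,\quad\xi_i\perp\psi .
\]
Then $\sum_i\pi_i|\xi_i\rangle\langle\xi_i|=\mu\sigma$.

We choose the slicing so as to erase the difference between $\psi$ and $\sigma$. Namely, on each slice we use Proposition~\ref{prop:eraser}, with accuracy $\eta/n$, for the conditional reduced states of $\psi$ and $\sigma$. By the chain rule, the two records are within $\eta$ in $L^1$. The number $\sigma_a:=\Gamma_{aa}(\sigma)$ is their likelihood ratio at $vg$ or at $vg'$, so
\begin{equation}\label{eq:flat}
\EE|\sigma_a-1|\le\eta,\qquad z(\sigma)\le\eta .
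\end{equation}
We claim that the interference test for this slicing has the required property.

Put $b:=\Gamma_{11}-\Gamma_{12}$. For each setting, define
\begin{gather*}
w_i:=u_1(\varphi_i)-u_2(\varphi_i),\qquad d_i:=\ip\omega{w_i},\\
\Xi_i:=\sum_{a,a'}|\Gamma_{aa'}(\varphi_i)-\Gamma_{aa'}(\bar\rho)| .
\end{gather*}
Since $u_1(\varphi_i)=c_i\omega+u_1(\xi_i)$, we have
\[
b(\varphi_i)=\bar c_id_i+\ip{u_1(\xi_i)}{w_i}.
\]
Using $|c_i|^2+\|\xi_i\|^2=1$ and $|d_i|^2\le\|w_i\|^2=h(\varphi_i)$, we deduce that
\begin{equation}\label{eq:key}
|d_i|^2\le2|b(\varphi_i)|^2+\big(2\|u_1(\xi_i)\|^2+\|\xi_i\|^2\big)h(\varphi_i).
\end{equation}

Suppose first that $\sigma_1,\sigma_2\le2$. Both $h$ and $b$ vanish on $\psi$, so $h(\bar\rho)\le8\mu$ and $|b(\bar\rho)|\le4\mu$. If $\Xi_i\le\mu$, then~\eqref{eq:key} is at most
\[
50\mu^2+9\mu\big(2\|u_1(\xi_i)\|^2+\|\xi_i\|^2\big),
\]
and the bracket has $\pi$-average $2\mu\sigma_1+\mu\le5\mu$. If $\Xi_i>\mu$, then $|d_i|^2\le h(\varphi_i)\le9\Xi_i$. Hence
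\[
\sum_i\pi_i|d_i|^2\le95\mu^2+9\sum_i\pi_i\Xi_i .
\]

Suppose instead that $\max(\sigma_1,\sigma_2)>2$. Then
\begin{align*}
\sum_i\pi_i|d_i|^2&\le h(\bar\rho)\le2\mu(\sigma_1+\sigma_2)\\
&\le8\mu\big(|\sigma_1-1|+|\sigma_2-1|\big).
\end{align*}

We now average over settings and write $\bar\Xi:=\sum_i\pi_i\EE\,\Xi_i$. Lemma~\ref{lem:mart} and~\eqref{eq:flat} give
\[
\frac{2\mu}n(1-\eta)\le95\mu^2+16\mu\eta+9\bar\Xi .
\]
Since $\mu\le1/(100n)$ and $n\eta\le10^{-5}$, it follows that
\[
\bar\Xi\ge\frac\mu{9n}\ge\frac\kappa{18n}.
\]

On the other hand, \eqref{eq:basic} implies $\EE|\Gamma_{aa'}-\tilde\Gamma_{aa'}|\le2\sqrt t$ for every state. By Lemma~\ref{lem:read}, concavity of the square root, and~\eqref{eq:tail},
\[
\bar\Xi\le4\big(KJ+2\eta+4\sqrt{t(\bar\rho)}\big)\le4KJ+24\eta .
\]
Thus $KJ\ge\kappa/(72n)-6\eta>\kappa/(150n)$.
\end{proof}

A general ensemble is reduced to this case by a weak measurement. Its posterior impurity ends at zero and moves in small steps, so it has to pass through the window $[\kappa/2,\kappa]$. The details are in Appendix~\ref{app:window}.

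\begin{lemma}\label{lem:window}
Consider a finite ensemble of states with bounded photon number, of energy at most $E$ and impurity greater than $\kappa$. There is a passive feedback measurement, stopped part of the way, with the following property. With probability at least $1/2$ under $\bar\rho$, the posterior ensemble on the unmeasured modes has energy at most $4E$ and impurity in $[\kappa/2,\kappa]$.
\end{lemma}

\begin{prop}\label{prop:info}
Put $\beta:=\kappa/(1400nK)$. For every finite ensemble of pure states of energy at most $E$, there are a unit vector $\psi$ and a feedback measurement such that
\[
\sum_i\pi_i\|P_{\varphi_i}-P_\rho\|_1>\beta
\]
for every state $\rho$ with $F_\psi(\rho)\le1-\epsilon$.
\end{prop}

\begin{proof}
Let $\psi$ be a top eigenvector of $\bar\rho$. If $\mu\le\kappa$, then $\psi$ has energy at most $2E$. The claim then follows from convexity and Proposition~\ref{prop:cert} with $\rho'=\bar\rho$.

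Let $\mu>\kappa$, and assume first that the photon number is bounded. Apply Lemma~\ref{lem:window} and call the record $Y$. When it succeeds, continue with the measurement of Lemma~\ref{lem:local} for the posterior ensemble, and call this second record $Z$. Let $\mathsf I$ be the random index of the state. For the combined measurement, $J=\|P_{\mathsf IYZ}-P_{\mathsf I}P_{YZ}\|_1$. The average over $Y$ of the value of $J$ for the posterior ensemble is
\[
\|P_{\mathsf IYZ}-P_{\mathsf I|Y}P_{YZ}\|_1\le J+\|P_{\mathsf IY}-P_{\mathsf I}P_Y\|_1\le2J .
\]
Hence $J\ge\kappa/(600nK)$.

In general, project each $\varphi_i$ onto at most $M$ photons and normalise. This does not increase the energy. For large $M$ the impurity still exceeds $\kappa$, and $J$ changes by an arbitrarily small amount, uniformly over measurements. So some measurement has $J>2\beta$ for the original ensemble.

Finally, the triangle inequality and convexity give $J\le2\sum_i\pi_i\|P_{\varphi_i}-P_\rho\|_1$ for every $\rho$.
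\end{proof}

\subsection{Learning}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
We use Proposition~\ref{prop:info} with $\epsilon/16$ in place of $\epsilon$. Then $\beta=\Theta(\epsilon m^{-2}\Lambda^{-4})$. Put $\gamma_0:=\beta^4/6400$, and choose $c$ so that $\gamma\le\gamma_0$. Let $\varphi_*\in\cC$ be within trace distance $\gamma$ of $\rho$.

The learner keeps a distribution $\pi$ on $\cC$, initially uniform. In each round it takes the vector $\psi$ and the measurement that Proposition~\ref{prop:info} assigns to $\pi$. It stores $\psi$ as a \emph{candidate} and measures one copy, obtaining a record $y$. (We need the inequality of that proposition only for members of $\cC$. It is then an open condition on $\pi$, so finitely many choices suffice.)

Let $p_i$ be the density of $P_{\varphi_i}$, and set
\[
\bar p:=\sum_i\pi_ip_i,\qquad\tilde p_i:=(1-\gamma_0)p_i+\gamma_0\bar p .
\]
The learner multiplies $\pi_i$ by $\sqrt{\tilde p_i(y)}$ and normalises, leaving $\pi$ unchanged if $\bar p(y)=0$. The square root is the tempering of~\cite{WH}.

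In one round, $1/\pi_*$ is multiplied by
\[
W:=\sum_i\pi_i\sqrt{\tilde p_i(y)/\tilde p_*(y)}\le\gamma_0^{-1/2}.
\]
The bound follows from Jensen's inequality and $\tilde p_*\ge\gamma_0\bar p$. Since $\frac12\|P_\rho-\tilde P_*\|_1\le2\gamma_0$,
\begin{align*}
\int W\,dP_\rho&\le\sum_i\pi_i\,\mathcal A(\tilde P_i,\tilde P_*)+2\sqrt{\gamma_0}\\
&\le1-\frac1{10}\sum_i\pi_i\|P_{\varphi_i}-P_{\varphi_*}\|_1^2+\frac{\beta^2}{40}.
\end{align*}
In the second line we used~\eqref{eq:aff} and $(1-\gamma_0)^2/8\ge1/10$.

Call a round \emph{bad} if its candidate has $F_\psi(\varphi_*)\le1-\epsilon/16$. In a bad round, the last sum is at least $\beta^2$ by Proposition~\ref{prop:info}. Let $B_j$ count the bad rounds among the first $j$, and let $\pi^{(j)}$ be the distribution after $j$ rounds. Then
\[
S_j:=\frac1{\pi_*^{(j)}}\exp\Big(\frac{\beta^2B_j}{10}-\frac{\beta^2j}{40}\Big)
\]
is a supermartingale with $S_0=L$. Since $\pi_*^{(N)}\le1$, Markov's inequality gives
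\[
\mathbb P(B_N\ge N/2)\le Le^{-N\beta^2/40}.
\]
This is at most $\delta$ for $N=\lceil40\beta^{-2}\log(L/\delta)\rceil$.

The learner outputs any $\hat\varphi\in\cC$ that is within trace distance $\sqrt\epsilon/4$ of more than half of the candidates. If $B_N<N/2$, then $\varphi_*$ qualifies. Any two qualifying states are close to a common candidate, so $\hat\varphi$ is within $\sqrt\epsilon/2$ of $\varphi_*$. Therefore $1-F_{\hat\varphi}(\rho)\le\epsilon/4+\gamma\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:univ}]
Take $L$ members of $\cC$ at mutual trace distance greater than $\gamma$. The given measurement identifies each of them with probability at least $2/3$. A state of $m$ modes with energy at most $E$ has entropy at most $m(1+\log(1+E/m))$. Fano's inequality and the Holevo bound therefore give
\[
\tfrac23\log L\le\log2+N_*m\big(1+\log(1+E/m)\big),
\]
so $\log L=\mathcal O(N_*m\Lambda)$. A maximal family of this kind is a $\gamma$-net of $\cC$, and we apply Theorem~\ref{thm:learn} to it.
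\end{proof}

\begin{rem}
Squeezers and displacements are needed only for the logarithmic dependence on $E$. Apart from Lemma~\ref{lem:slice}, the proofs use the slicing only through the number of slices, the photon cutoff in $K$, and~\eqref{eq:tail}. We may instead take each whole mode as one slice, with cutoff $\lceil4E/\eta^2\rceil$. Then both theorems hold for passive measurements, with $\mathrm{poly}(m,E,1/\epsilon)$ in place of the stated factors.
\end{rem}

\subsection{Comparison to related work}\label{sec:compare}

The idea of measuring a random prefix and then interfering two conditional branches comes from~\cite{GHO}. There, each qubit can be measured in any basis, and a basis that hides the difference between two states is found by a Bloch sphere argument. Related constructions appear in~\cite{Walgate,ZZJ}. A Gaussian detector cannot measure in a prescribed basis. It cannot even discriminate two coherent states optimally~\cite{TS}. Proposition~\ref{prop:eraser} shows that it can nevertheless erase. The rule~\eqref{eq:rule} extends Wiseman's rule for phase measurement~\cite{Wiseman} to an arbitrary pair of states. Feedback that keeps a weak measurement unbiased also appears in rapid purification~\cite{Jacobs}.

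Repeated unsqueezing is used in~\cite{BMEM} to learn Gaussian states with almost no dependence on the energy. It acts there between copies. Our slicing acts within one copy and assumes nothing about the form of the state. The learning problem is not treated in~\cite{GHO}, and Lemma~\ref{lem:local} is the additional step that it requires.

Known lower bounds show where our results must stop.
\begin{enumerate}
\item[(i)] Purity of the list is essential. Some mixtures of coherent states are almost orthogonal, yet have exponentially close Wigner functions, and no Gaussian protocol distinguishes them efficiently~\cite{SW}.
\item[(ii)] The learner cannot be fully agnostic. Finding a nearly closest pure Gaussian state can take $\exp(\Omega(m^{1/3}))$ copies with Gaussian measurements~\cite{Arulandu}.
\item[(iii)] The factor $\epsilon^{-2}$ in Theorem~\ref{thm:cert} is necessary. The vacuum and a thermal state with $\Theta(\epsilon)$ photons have Wigner functions at relative entropy $\mathcal O(\epsilon^2/m)$. The simulation argument of~\cite{Chen} then forces $\Omega(m/\epsilon^2)$ copies.
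\end{enumerate}

We use only the homodyne part of~\cite{BDLR}. For heterodyne detection, \eqref{eq:cat} below holds with $B_y=0$, so two one-mode cat states of energy $E$ require $e^{\Omega(E)}$ copies. The polynomial energy dependence in the summary statement of the heterodyne theorem of~\cite{BDLR} therefore cannot hold in general.

\section{Examples}

\subsection{Non-Gaussian circuits}

Fix a set of $A$ one- and two-mode unitaries, which may include Kerr and cubic phase gates. At most $(Am^2)^G$ states can be prepared from the vacuum with $G$ of these gates. Those of energy at most $E$ are therefore learned, with constant confidence, from
\[
\mathcal O\big(m^4\Lambda^8\epsilon^{-2}\,G\log(2Am)\big)
\]
copies. There is no restriction on the depth, on the number of non-Gaussian gates, or on the energy at intermediate times.

\subsection{Global unbounded observables}

Put $H:=I+\hat N$, and suppose that $\langle\varphi|H^s|\varphi\rangle\le B$ for all $\varphi\in\cC$ and some $s\ge1$. If $\varphi,\hat\varphi\in\cC$ have infidelity at most $\epsilon$, their phases can be chosen so that $\|\varphi-\hat\varphi\|\le\sqrt{2\epsilon}$. For $0\le\alpha<s$, H\"older's inequality in the Fock basis then gives, for the two projectors,
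\[
\big\|H^{\alpha/2}(\varphi-\hat\varphi)H^{\alpha/2}\big\|_1\le4B^{\alpha/s}\epsilon^{(1-\alpha/s)/2}.
\]
This is the weighted norm of~\cite{BDLR}, now taken over all $m$ modes. The output of Theorem~\ref{thm:learn} thus predicts polynomial observables of degree at most $2\alpha$, whatever their support.

\appendices

\section{Proof of Lemma~\ref{lem:inv}}\label{app:inv}

Let $f$ and $f'$ be unit vectors. The quantum Plancherel theorem~\cite[Theorem~5.3.3]{Holevo}, written in polar coordinates, gives
\[
|\langle f'|\Delta|f\rangle|\le\int_0^{2\pi}\!\frac{d\theta}{2\pi}\,\|p_\theta^\Delta\|_1\int_0^\infty\!u\,|\langle f|e^{iuX_\theta}|f'\rangle|\,du .
\]
Here we used $|\Tr[\Delta e^{iuX_\theta}]|\le\|p^\Delta_\theta\|_1$.

The matrix element on the right is the Fourier transform of a product of two wave functions. For $j\le3$, the $j$-th derivative of either one has $L^2$ norm at most $(2\ell+4)^{j/2}$. Integrating by parts three times, we bound the matrix element by $\min\{1,u_0^3/u^3\}$, where $u_0:=2\sqrt{2\ell+4}$. The inner integral is thus at most $\frac32u_0^2=12(\ell+2)$.\hfill$\square$

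\section{Proof of Lemma~\ref{lem:window}}\label{app:window}

Let $M$ bound the photon number. Run cascades with $\theta=0$ on the modes $1,\dots,m$, and stop as soon as the posterior impurity is at most $\kappa$. This happens at the latest when no light is left.

The mean of the posterior ensemble is the conditional state of $\bar\rho$. Let $\Phi$ purify it before a detection, and write $\Phi_x=\Phi+w(x)$ as in Lemma~\ref{lem:tap}. We regard the last detection of a cascade as a tap of reflectivity one. The normalisation of $\Phi_x$ is within $2\|w\|$ of $\Phi$, so the impurity changes by at most $2\|w\|$.

Put $a:=\kappa/4$, and call the detection a \emph{jump} if $\|w\|>a$. Its conditional probability is
\[
\EE_x\big[\|\Phi_x\|^2\,1_{\|w\|>a}\big]\le(1+1/a)^2\,\EE_x\big[\|w\|^2\,1_{\|w\|>a}\big].
\]
For a weak tap, either $\|w\|\le2s|x|$ or $\|w\|\le2\|R\|$. The last expectation is therefore at most
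\[
16a^{-2}s^4\,\EE_xx^4+4\,\EE_x\|R\|^2\le(48a^{-2}+6)M^2r^2 .
\]
For the last detection of a cascade, $\EE_x\|w\|^2$ is twice the probability that the remainder is not empty. On average this is at most $2Mr$.

The probability of any jump is thus at most a constant, depending on $a$, times $m(TM^2r^2+Mr)$. It is below $1/4$ for small $r$. In the absence of jumps, the impurity changes by at most $\kappa/2$ per detection, so it lies in $[\kappa/2,\kappa]$ when we stop.

Taps only remove photons, so the conditional energy is a nonnegative supermartingale. At the stopping time it exceeds $4E$ with probability at most $1/4$.\hfill$\square$

\section{Proof of Proposition~\ref{prop:lower}}

Suppose that a complete measurement assigns amplitudes $f_0,f_1$ to two unit vectors. If both superpositions $(f_0\pm e^{i\phi}f_1)/\sqrt2$ are normalised, their laws are at total variation distance at most $\int|f_0f_1|$. These distances add over the copies, and success probability $2/3$ requires a total of at least $1/3$.

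\emph{Part (a).} A Gaussian unitary before a general-dyne measurement only changes its seed, and a mixed seed only adds noise. By the Euler decomposition, a pure seed is a passive unitary applied to single-mode squeezed vacua. The measurement with a single-mode squeezed seed is an unbalanced dual homodyne detection~\cite{Serafini}. Every measurement in (a) is therefore a post-processing of the following one: append $m$ vacuum modes, apply a passive unitary, and measure all $2m$ positions.

Let $f_0,f_1$ be the resulting wave functions of $\ket0^{\otimes m}$ and $\ket1^{\otimes m}$. For $0<u<1$, the Cauchy--Schwarz inequality gives
\[
\Big(\int|f_0f_1|\Big)^2\le\int e^{u|x|^2}|f_0|^2\int e^{-u|x|^2}|f_1|^2 .
\]
The first factor equals $(1-u)^{-m}$. For the second, put $u':=u/(1+u)$. In terms of the input modes, normal ordering gives
\[
e^{-u|x|^2}=(1+u)^{-m}\,e^{-\frac{u'}2a^\dagger\cdot\bar Ba^\dagger}(1-u')^{\hat N}e^{-\frac{u'}2a\cdot Ba}
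\]
for a symmetric unitary matrix $B$. The second factor therefore equals
\[
(1+u)^{-2m}\sum_{S\subseteq\{1,\dots,m\}}u^{|S|}\,|\haf B_S|^2 .
\]

Let $B'$ be the block of $B$ on the $m$ signal modes. The terms of the sum are the squared moduli of some of the Fock coefficients of $e^{\frac u2a^\dagger\cdot B'a^\dagger}\ket0$. The squared norm of this vector is
\[
\det(I-u^2B'^\dagger B')^{-1/2}\le(1-u^2)^{-m/2}.
\]
Taking $u=1/4$, we obtain
\[
\int|f_0f_1|\le\big[(5/4)^{5/2}(3/4)^{3/2}\big]^{-m/2}\le1.06^{-m}.
\]

\emph{Part (b).} We may condition on the classical randomness and complete each measurement. A record $y$ then fixes a Gaussian unitary on the input and the vacuum ancillas, followed by a position eigenvector. The amplitude of the coherent state $\ket\alpha$ is thus
\[
f_\alpha(y)=f_0(y)\exp\big(A_y\cdot\alpha+\tfrac12\alpha\cdot B_y\alpha-\tfrac12|\alpha|^2\big),
\]
with $B_y$ symmetric. It is bounded in $\alpha$, being the value of a translated and modulated Gaussian wave function. This forces $\|B_y\|_\infty\le1$. We have
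\begin{equation}\label{eq:cat}
\int|f_\alpha f_{-\alpha}|=\int|f_0(y)|^2\,e^{\mathrm{Re}(\alpha\cdot B_y\alpha)-|\alpha|^2}\,dy .
\end{equation}

Let $\alpha$ be a standard complex Gaussian vector, and let $b_j$ be the singular values of $B_y$. By the Takagi factorisation, the exponential in~\eqref{eq:cat} has mean
\[
\prod_j(4-b_j^2)^{-1/2}\le3^{-m/2}.
\]
For $m\ge8$, Chebyshev's inequality gives $m/2\le|\alpha|^2\le3m/2$ with probability at least $1/2$. For some $\alpha$ in this shell, the $N$ distances therefore sum to at most $2N\,3^{-m/2}$, and the claim follows.\hfill$\square$

\end{document}
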